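\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the mixing time of coordinate Hit-and-Run\\ with random, guided and deterministic scans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subset\R^n$ be a convex body on which every coordinate has standard deviation at most $R\ge1$, for instance a body inside $[-R,R]^n$. We show that if $K$ contains the \emph{Euclidean} unit ball, then coordinate Hit-and-Run gets from an $M$-warm start to within total variation distance $\eps$ of uniform in $O(n^3R^2\ln(M/\eps))$ steps. If $K$ contains the cube $[-1,1]^n$, we give a modified walk, guided by the normals of $K$, that still changes one coordinate per step and needs only $O(n^2R^2\ln(M/\eps))$ steps. For such $K$ we also show that the cyclic and back-and-forth deterministic scans need $O(n^4R^2\ln(M/\eps))$ steps. For $n,R\ge5$, $M=8$ and $\eps=1/4$, all three bounds are optimal in the worst case, the last one for the back-and-forth scan. The upper bounds use the recent proof of the Kannan--Lov\'asz--Simonovits conjecture. Without it they hold with an extra factor of $\ln n$.
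\end{abstract}

\section{Introduction}

\subsection{Background}

Random walks have been the main tool for sampling from convex bodies since the work of Dyer, Frieze and Kannan~\cite{DFK91}. The Hit-and-Run walk~\cite{Smi84,L99} draws a random line through the current point and moves to a uniform point of the resulting chord. \emph{Coordinate Hit-and-Run} (CHR), the Gibbs sampler for the uniform distribution, picks the line uniformly among the $n$ lines parallel to the axes. Its steps are cheaper: on a polytope given by $m$ inequalities, each takes $O(m)$ arithmetic operations instead of $O(mn)$.

Write $B_p$ for the unit ball of $\|\cdot\|_p$, $\pi$ for the uniform distribution on a convex body $K$, and $\Sigma$ for the covariance matrix of $\pi$. A distribution is \emph{$M$-warm} if it has density at most $M$ with respect to $\pi$. Narayanan and Srivastava~\cite{NS22} proved that when
\begin{equation}\label{eq:sandwich}
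B_\infty\subseteq K\subseteq R\cdot B_\infty ,
\end{equation}
CHR gets from an $M$-warm start to within $\eps$ of $\pi$ in $\tilde O(n^7R^4M^4/\eps^4)$ steps. Laddha and Vempala~\cite{LV23} independently obtained a polynomial bound under Euclidean hypotheses. Under \eqref{eq:sandwich}, Narayanan, Rajaraman and Srivastava~\cite{NRS25} then proved the bound $O(n^9R^2\ln(M/\eps))$, and Fernandez~\cite{Fer26} obtained $O(n^6R^2)$ for constant $M$ and $\eps$.

The closest earlier result is due to Kook and Vempala~\cite{KV26}. Assuming $B_2\subseteq K$, they bound the mixing time of CHR by $O(n^3C_{PI}\ln(M/\eps))$, where $C_{PI}\ge\|\Sigma\|_{\op}$ is the Poincar\'e constant of $\pi$. For Hit-and-Run they obtain $O(n^2C_{PI}\ln(M/\eps))$. Under \eqref{eq:sandwich}, $\|\Sigma\|_{\op}$ can be of order $nR^2$, as it is for a tube around a long diagonal of the cube. Their bounds are then of order $n^4R^2$ for CHR and $n^3R^2$ for Hit-and-Run.

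\subsection{Our contribution}

Let
\[
\sigma^2:=\max_i\Sigma_{ii}
\]
be the largest variance of a coordinate. If $K\subseteq R\cdot B_\infty$, then $\sigma\le R$. Let $\Lambda_n$ be the supremum of the Poincar\'e constants of isotropic log-concave measures on $\R^n$. Klartag~\cite{Kla23} proved that $\Lambda_n=O(\ln n)$, and the recent preprints~\cite{BKL26,BK26} prove the Kannan--Lov\'asz--Simonovits conjecture $\Lambda_n=O(1)$. We keep $\Lambda_n$ in our statements so that either bound can be inserted.

Throughout, $n\ge2$ and $\eps\in(0,1/2)$, the law of the walk after $k$ steps is $\mu_k$, and $C$ and $c$ are positive universal constants.

\begin{theorem}\label{thm:random}
Let $K\subset\R^n$ be a convex body with $B_2\subseteq K$ and $\sigma\le R$. Then CHR, run from an $M$-warm start, satisfies $d_{TV}(\mu_k,\pi)\le\eps$ for all
\[
k\ge C\Lambda_n\,n^3R^2\ln(M/\eps).
\]
\end{theorem}

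This improves the bound of~\cite{NS22} in every parameter, and both halves of \eqref{eq:sandwich} are weakened. In particular, a body containing $B_2$ need only contain the much smaller cube $n^{-1/2}B_\infty$. Compared with~\cite{KV26}, the largest eigenvalue of $\Sigma$ is replaced by its largest diagonal entry, which can be smaller by a factor of order $n$.

Under \eqref{eq:sandwich}, a further factor of $n$ can be saved by changing how the coordinate is chosen. Let $\phi(x):=\inf\{t>0:x\in tK\}$ be the gauge of $K$, and put
\begin{equation}\label{eq:guided}
q_i(x):=\frac12\Big(\frac1n+|\partial_i\phi(x)|\Big).
\end{equation}
When $B_\infty\subseteq K$, these numbers add up to at most $1$. The \emph{guided walk} picks coordinate $i$ with probability $q_i(x)$ and moves along the chord in direction $e_i$ to a point drawn with density proportional to $q_i$. With the remaining probability it stays at $x$.

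\begin{theorem}\label{thm:guided}
Let $R\ge1$ and let $K\subset\R^n$ be a convex body with $B_\infty\subseteq K$ and $\sigma\le R$. The guided walk is reversible with respect to $\pi$. From an $M$-warm start, it satisfies $d_{TV}(\mu_k,\pi)\le\eps$ for all
\[
k\ge C\Lambda_n\,n^2R^2\ln(M/\eps).
\]
\end{theorem}

Unlike CHR, the guided walk uses normal vectors of $K$. On a polytope given by $m$ inequalities, its steps still take $O(m)$ arithmetic operations (Section~\ref{sec:walks}).

Gibbs samplers are also often run in a fixed order. Call a sequence $i_1,i_2,\ldots$ in $[n]$ \emph{$L$-fair} if, when it is cut into consecutive blocks of length $L$, every block contains every index. The cyclic order $1,\dots,n,1,\dots,n,\dots$ is $n$-fair. The \emph{back-and-forth} order, which repeats $1,\dots,n,n,\dots,1$, is $2n$-fair.

\begin{theorem}\label{thm:det}
Let $K$ and $R$ be as in Theorem~\ref{thm:guided}, and fix an $L$-fair sequence. Consider the walk whose $t$th step moves to a uniform point of the chord in direction $e_{i_t}$. From an $M$-warm start, it satisfies $d_{TV}(\mu_k,\pi)\le\eps$ for all
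\[
k\ge C\Lambda_n\,L^2n^2R^2\ln(M/\eps).
\]
\end{theorem}

For $L\le2n$ the bound is of order $n^4R^2$. The general comparison theorem of Gaitonde and Mossel~\cite{GM24} would give $n^6R^2$ when combined with~\cite{KV26}, and $n^5R^2$ when combined with our analysis of the random scan.

Finally, we show that none of the three exponents can be lowered. Say that a walk \emph{needs $T$ steps} if there is an $8$-warm start from which $d_{TV}(\mu_k,\pi)>1/4$ for all $k<T$.

\begin{theorem}\label{thm:lower}
Let $n\ge5$ and $R\ge5$.
\begin{enumerate}
\item[(a)] There is a body satisfying \eqref{eq:sandwich} on which CHR needs $cn^3R^2$ steps, and on which every $\pi$-reversible Markov chain that changes at most one coordinate per step needs $cn^2R^2$ steps.
\item[(b)] For each $p\in[1,2]$, there is a body with $B_p\subseteq K\subseteq R\cdot B_\infty$ on which CHR needs $cn^{2+2/p}R^2$ steps.
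\item[(c)] There is a body satisfying \eqref{eq:sandwich} on which the back-and-forth scan needs $cn^4R^2$ steps.
\end{enumerate}
\end{theorem}

For $p\le2$ we have $n^{1/2-1/p}B_2\subseteq B_p$, so Theorem~\ref{thm:random} matches (b) after rescaling. Thus, for every $p\in[1,\infty]$ and $n,R\ge5$, the worst case mixing time of CHR over bodies with $B_p\subseteq K\subseteq R\cdot B_\infty$ (at $M=8$, $\eps=1/4$) is
\[
n^{2+2/\min(p,2)}R^2
\]
up to a factor $O(\Lambda_n)$. In particular, $B_2$ is the smallest $\ell_p$ unit ball for which Theorem~\ref{thm:random} holds.

\subsection{Technical overview and discussion}

We start from the duality argument of Kook and Vempala~\cite{KV26}. To bound the spectral gap of CHR, it is enough to write each mean zero function $f$ as $\sum_ig_i$, where $g_i$ is small in $L^2$ and integrates to zero on chords in direction $e_i$. They take $g_i=\partial_iW_i$ for a vector field $W$ that vanishes on $\partial K$ and has divergence $f$. They then bound the whole Jacobian of $W$ through the Babu\v{s}ka--Aziz constant of $K$.

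Our new ingredient is a field whose Jacobian has a known shape. We take $W=\chi u$, where $\chi=(n+1)(1-\phi)$ and, after a linear change of variables, $u$ is the gradient of the solution of a weighted Neumann problem. Then
\[
g_i=\chi\,\partial_iu_i-(n+1)\,\partial_i\phi\;u_i .
\]
The first terms have total squared norm at most $4\|f\|^2$ on every convex body. The rest of the cost comes from the second terms, in which coordinate $i$ is charged in proportion to the $i$th component of the normal. This explains both the weaker hypotheses of Theorem~\ref{thm:random} and the weights \eqref{eq:guided}.

Section~\ref{sec:div} constructs $u$. Estimating a Neumann solution by Reilly's formula is a standard technique (see~\cite{KM17}). The point here is to pose the equation with the weight $\chi$ but apply the formula with the weight $\chi^2$. We also need a version of the improved Poincar\'e inequality of~\cite{KV26}. Section~\ref{sec:decomp} chooses the change of variables and derives the decomposition, Section~\ref{sec:gap} turns it into contraction estimates, and Section~\ref{sec:final} proves the four theorems.

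State-dependent selection probabilities combined with reweighted conditional distributions were used earlier in the tempered Gibbs sampler of Zanella and Roberts~\cite{ZR19}. Our contribution on this side is the choice \eqref{eq:guided} and its analysis.

We do not claim that the dependence on $M$ in our bounds is optimal. We also leave open whether $n^4R^2$ is tight for the cyclic order, since our lower bound uses the reversibility of a back-and-forth sweep.

\section{Preliminaries}

\paragraph{Notation} The constants $C$ and $c$ may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. Unless stated otherwise, $\E$ is expectation under $\pi$, $\langle f,g\rangle=\E[fg]$, and $\|f\|^2=\E|f|^2$, also for vector or matrix valued $f$. The space of mean zero functions in $L^2(\pi)$ is $L^2_0$. The Jacobian of a vector field $u$ is $\nabla u=(\partial_ju_i)_{i,j}$. The origin is always an interior point of $K$.

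\subsection{The gauge of a convex body}

The gauge $\phi$ is convex and Lipschitz on $\R^n$. Set $\nu:=\nabla\phi$ where the gradient exists, and $\nu:=0$ on the remaining null set. Since $\phi$ is sublinear, $\nu(x)\cdot y\le\phi(y)\le1$ for all $y\in K$. Hence, with $1/p+1/p'=1$,
\begin{equation}\label{eq:dual}
B_p\subseteq K\quad\Longrightarrow\quad\|\nu(x)\|_{p'}\le1\ \text{ for all }x.
\end{equation}
The function $\chi:=(n+1)(1-\phi)$ is concave, is positive in the interior of $K$, and vanishes on $\partial K$. Since $\pi(\phi\le t)=t^n$ for $t\in[0,1]$, we have $\E(1-\phi)^j=j!\,n!/(n+j)!$. Therefore
\begin{equation}\label{eq:chi}
\chi(0)=n+1,\qquad\E\chi=1,\qquad\E\chi^4\le24 .
\end{equation}

\subsection{Coordinate Hit-and-Run and its weighted versions}\label{sec:walks}

An \emph{$i$-chord} is a set $K\cap(x+\R e_i)$ with $x\in K$. Let $P_i$ be the operator that averages a function over $i$-chords. It is the orthogonal projection of $L^2(\pi)$ onto the functions that do not depend on $x_i$.

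A \emph{system of weights} consists of Borel functions $q_1,\dots,q_n$ on $K$ with $q_i\ge1/(2n)$ and $\sum_iq_i\le1$. The associated walk picks $i$ with probability $q_i(x)$ and draws the next point from the $i$-chord through $x$, with density proportional to $q_i$. Otherwise it stays at $x$. Its transition operator is
\[
Pf=f-\sum_iq_i\,(f-T_if),\qquad T_if:=\frac{P_i(q_if)}{P_iq_i}.
\]
CHR is the case $q_i\equiv1/n$. By \eqref{eq:dual}, formula \eqref{eq:guided} defines a system of weights whenever $B_\infty\subseteq K$.

A guided step can be carried out as follows. Let the chosen chord have length $\ell$, and let $\lambda_0$ be the minimum of $\phi$ on it. Along almost every chord, $\phi$ decreases from $1$ to $\lambda_0$ and then increases back to $1$, with derivative $\nu_i$. The two summands of $1/n+|\nu_i|$ thus have masses $\ell/n$ and $2(1-\lambda_0)$. So with probability $\ell/(\ell+2n(1-\lambda_0))$ we move to a uniform point of the chord. Otherwise we draw $\lambda$ uniformly from $[\lambda_0,1]$ and move to one of the two points of the chord at which $\phi=\lambda$, chosen by a fair coin.

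If $K=\{x:U_j\cdot x\le1\text{ for }j\in[m]\}$, then $m>n$, $\phi(x)=\max_jU_j\cdot x$, and $\nu(x)$ is almost everywhere the maximizing vector $U_j$. We store the $m$ numbers $U_j\cdot x$. Finding $\lambda_0$ is a linear program in two variables, which takes $O(m)$ operations~\cite{Meg83}. Every other part of the step is a single pass over at most $m$ numbers.

\subsection{Spectral gaps and isoperimetry}

For a system of weights, let $\mathcal E(f):=\langle f-Pf,f\rangle$. The \emph{spectral gap} is $\gamma:=\inf\mathcal E(f)/\|f\|^2$, where the infimum is over nonzero $f\in L^2_0$.

\begin{lemma}\label{lem:mix}
For every system of weights, the walk is reversible with respect to $\pi$, and
\[
\mathcal E(f)=\sum_i\E\big[q_i(f-T_if)^2\big].
\]
From an $M$-warm start, $d_{TV}(\mu_k,\pi)\le\frac12\sqrt M\,e^{-\gamma k}$.
\end{lemma}

\begin{proof}
The operator $T_i$ is the orthogonal projection of $L^2(q_i\pi)$ onto the functions that do not depend on $x_i$. Hence
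\[
\langle f-Pf,h\rangle=\sum_i\E\big[q_i(f-T_if)(h-T_ih)\big].
\]
This is symmetric in $f$ and $h$, which gives reversibility. It also gives $\mathcal E(f)\le\sum_i\E[q_if^2]\le\|f\|^2$, so the spectrum of $P$ on $L_0^2$ lies in $[0,1-\gamma]$. The functions $f_k:=d\mu_k/d\pi-1$ satisfy $f_k=P^kf_0$, $\|f_0\|^2\le M$ and $d_{TV}(\mu_k,\pi)\le\frac12\|f_k\|$.
\end{proof}

By a linear change of variables, $\Lambda_n$ is the least number such that
\begin{equation}\label{eq:KLS}
\Var_\rho g\le\Lambda_n\,\|\Cov\rho\|_{\op}\;\E_\rho|\nabla g|^2
\end{equation}
for every log-concave probability density $\rho$ on $\R^n$ and every locally Lipschitz $g\in L^2(\rho)$. Linear functions show that $\Lambda_n\ge1$.

\begin{theorem}[\cite{Kla23}; {\cite[Theorem 1.1]{BKL26}}]\label{thm:KLS}
For all $n\ge2$, $\Lambda_n\le C\ln n$. In fact, $\Lambda_n\le C$.
\end{theorem}

\section{A weighted divergence equation}\label{sec:div}

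We first solve the equation $\dv(wv)=f$ for smooth data, and then pass to the limit $w\to\chi$. In Definition~\ref{def:regular} and the two lemmas after it, $\E$ and $\|\cdot\|$ refer to the uniform distribution on $\Omega$, and $b$ is the centroid of $\Omega$.

\begin{definition}[Regular pair]\label{def:regular}
Let $\Omega\ni0$ be a bounded open convex set with smooth boundary, and let $w$ be smooth, concave and positive on $\overline\Omega$. The pair $(\Omega,w)$ is \emph{regular} if the uniform distribution on $\Omega$ has covariance at most $2I$, and
\[
w(0)\ge n+1,\qquad\E w\ge1/2,\qquad\E w^4\le25 .
\]
\end{definition}

The next lemma is a variant of~\cite[Corollary 3.2]{KV26}, where the weight is the distance to the boundary. As there, the proof combines a radial estimate with the diameter bound of Fact~\ref{fact:diam}.

\begin{lemma}\label{lem:poincare}
If $(\Omega,w)$ is regular and $g$ is smooth on $\overline\Omega$, then
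\[
\|g\|\le C\sqrt{\Lambda_n}\,\|w\nabla g\|+2\,\big|\E[wg]\big| .
\]
\end{lemma}

\begin{proof}
By concavity, $x\cdot\nabla w(x)\le w(x)-w(0)$. Therefore
\[
\dv(wx)=nw+x\cdot\nabla w\le(n+1)(w-1).
\]
Let $h$ be smooth on $\overline\Omega$. Since $0\in\Omega$, the field $h^2wx$ has nonnegative outward flux through $\partial\Omega$. The divergence theorem gives
\[
0\le\E\dv(h^2wx)\le(n+1)\,\E[(w-1)h^2]+2\,\E[hw\,x\cdot\nabla h].
\]
By Fact~\ref{fact:diam}, $|x|\le|x-b|+|b|\le3(n+1)$ on $\Omega$. Thus $\|h\|^2\le\|h\|\,\|wh\|+6\|h\|\,\|w\nabla h\|$, and so
\begin{equation}\label{eq:hardy}
\|h\|\le\|wh\|+6\,\|w\nabla h\| .
\end{equation}

Let $\rho$ be the probability density on $\Omega$ proportional to $w^2$. It is log-concave. For a unit vector $\theta$, the Cauchy--Schwarz inequality and Fact~\ref{fact:borell} give
\[
\Var_\rho(\theta\cdot x)\le\frac{\E[w^2(\theta\cdot(x-b))^2]}{\E w^2}
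\le20\,\big(\E(\theta\cdot(x-b))^4\big)^{1/2}\le C .
\]
Put $\alpha:=\E_\rho g$ and $h:=g-\alpha$. Applying \eqref{eq:KLS} to $\rho$ gives $\|wh\|^2\le C\Lambda_n\|w\nabla g\|^2$. By \eqref{eq:hardy}, it follows that $\|h\|\le C\sqrt{\Lambda_n}\|w\nabla g\|$. Finally, $\alpha\,\E w=\E[wg]-\E[wh]$, so $|\alpha|\le2|\E[wg]|+2\sqrt5\,\|h\|$. The lemma follows from $\|g\|\le\|h\|+|\alpha|$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $(\Omega,w)$ be regular, and let $f$ be smooth on $\overline\Omega$ with $\E f=0$. There is a smooth vector field $v$ on $\overline\Omega$ such that
\[
\dv(wv)=f,\qquad\|w\nabla v\|^2\le2\|f\|^2,\qquad\|v\|^2\le C\Lambda_n\|f\|^2 .
\]
\end{lemma}

\begin{proof}
By Fact~\ref{fact:neumann}, the equation $\dv(w\nabla\Psi)=f$ has a smooth solution with zero normal derivative on $\partial\Omega$. Let $v:=\nabla\Psi$ and $\beta:=\nabla w\cdot v$, so that $w\Delta\Psi+\beta=f$.

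We apply Fact~\ref{fact:reilly} with $V=-2\ln w$, that is, with $e^{-V}=w^2$. We have
\[
w\,(\Delta\Psi-\nabla V\cdot\nabla\Psi)=f+\beta,
\qquad
\nabla^2V=\frac{2\nabla w\nabla w^T}{w^2}-\frac{2\nabla^2w}{w}\succeq\frac{2\nabla w\nabla w^T}{w^2}.
\]
Hence
\[
\|w\nabla v\|^2+2\|\beta\|^2\le\|f+\beta\|^2\le2\|f\|^2+2\|\beta\|^2 .
\]
The terms in $\beta$ cancel, and the first bound follows.

For a unit vector $\theta$, integration by parts and the boundary condition give
\[
\theta\cdot\E[wv]=-\E[f\;\theta\cdot(x-b)]\le\sqrt2\,\|f\| .
\]
So $|\E[wv]|^2\le2\|f\|^2$. Applying Lemma~\ref{lem:poincare} to each component of $v$, squaring and adding, we get
\[
\|v\|^2\le C\Lambda_n\|w\nabla v\|^2+8\,|\E[wv]|^2\le C\Lambda_n\|f\|^2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:field}
Suppose that $\Sigma\preceq I$, and let $f\in L^2_0$. There is a vector field $v$, locally of Sobolev class $H^1$ in the interior of $K$, such that
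\[
\dv(\chi v)=f\ \text{ a.e.},\qquad\|\chi\nabla v\|^2\le2\|f\|^2,\qquad\|v\|^2\le C\Lambda_n\|f\|^2 .
\]
\end{proposition}

\begin{proof}
Let $\Omega_j\ni0$ be open convex sets with smooth boundaries that increase to the interior of $K$. Mollifying $\chi$ on $\R^n$ and adding a small constant gives smooth concave functions $w_j$ with $\chi<w_j\le\chi+1/j$. By \eqref{eq:chi}, the pair $(\Omega_j,w_j)$ is regular for large $j$. Choose $f_j\in C^\infty(\R^n)$ with $f_j\to f$ in $L^2(\pi)$. After subtracting constants that tend to zero, we may assume that $\int_{\Omega_j}f_j=0$.

Let $v_j$ be given by Lemma~\ref{lem:smooth}. Extend both $v_j$ and $H_j:=w_j\nabla v_j$ by zero to $K$. These sequences are bounded in $L^2(\pi)$, so along a subsequence they converge weakly to some $v$ and $H$. By weak lower semicontinuity, $\|H\|^2\le2\|f\|^2$ and $\|v\|^2\le C\Lambda_n\|f\|^2$.

On any compact subset of the interior of $K$, $1/w_j\to1/\chi$ uniformly, so $\nabla v_j\to H/\chi$ weakly there. Thus $v$ is locally in $H^1$, and $\chi\nabla v=H$. Also $w_jv_j\to\chi v$ weakly, so $\dv(\chi v)=f$ as distributions. Since $\chi v$ is locally in $H^1$, this equation holds almost everywhere.
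\end{proof}

\section{Decomposing a function along chords}\label{sec:decomp}

Proposition~\ref{prop:field} applies to $A^{-1/2}K$ for any matrix $A\succeq\Sigma$. We choose
\[
A:=\Sigma+S,\qquad S:=\diag(\Sigma_{11},\dots,\Sigma_{nn}).
\]
Adding $S$ only doubles the diagonal of $\Sigma$. It also keeps the diagonal of the Jacobian under control when we return to the original coordinates.

\begin{theorem}\label{thm:decomp}
Let $K$ be any convex body with the origin in its interior, and let $f\in L^2_0$. There are vector fields $a$ and $v$ on $K$ with
\[
\|a\|^2\le4\|f\|^2,\qquad\|v\|^2\le C\Lambda_n\|f\|^2,
\]
such that the functions
\[
g_i:=a_i-(n+1)\,\nu_i\,(A^{1/2}v)_i
\]
satisfy $\sum_ig_i=f$ and $P_ig_i=0$ for every $i\in[n]$.
\end{theorem}

\begin{proof}
The body $A^{-1/2}K$ has covariance at most $I$, and its gauge is $y\mapsto\phi(A^{1/2}y)$. Apply Proposition~\ref{prop:field} to this body and to the function $y\mapsto f(A^{1/2}y)$, and call the resulting field $\tilde v$. For $x\in K$, put
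\[
v(x):=\tilde v(A^{-1/2}x),\qquad H(x):=\chi(x)\,(\nabla\tilde v)(A^{-1/2}x),\qquad u:=A^{1/2}v .
\]
Then $\|v\|^2\le C\Lambda_n\|f\|^2$ and $\|H\|^2\le2\|f\|^2$. By the chain rule,
\[
\dv(\chi u)=f,\qquad\chi\nabla u=A^{1/2}HA^{-1/2}.
\]
Set $a_i:=\chi\,\partial_iu_i$. Since $\nabla\chi=-(n+1)\nu$, we have $g_i=\partial_i(\chi u_i)$, and hence $\sum_ig_i=f$.

To bound $a$, let $\theta\in\R^n$ and $\Theta:=\diag(\theta)$. Pointwise,
\[
\theta\cdot a=\tr(\Theta A^{1/2}HA^{-1/2})\le|H|\;|A^{-1/2}\Theta A^{1/2}| .
\]
Since $A^{-1}\preceq S^{-1}$ and $\Theta A\Theta\succeq0$,
\[
|A^{-1/2}\Theta A^{1/2}|^2=\tr(A^{-1}\Theta A\Theta)\le\tr(S^{-1}\Theta A\Theta)=\sum_i\theta_i^2\frac{A_{ii}}{S_{ii}}=2|\theta|^2 .
\]
Thus $|a|^2\le2|H|^2$, which gives $\|a\|^2\le4\|f\|^2$. As $\nu$ is bounded, it follows that $g_i\in L^2(\pi)$.

It remains to show that $P_ig_i=0$. On almost every $i$-chord, $u_i$ and $g_i$ are square integrable, and $\chi u_i$ agrees almost everywhere with a locally absolutely continuous function whose derivative is $g_i$. That function therefore has a limit at each end of the chord. Now $\chi$ is Lipschitz and vanishes at both ends. A nonzero limit would force $|u_i|$ to grow at least like the reciprocal of the distance to that end, contradicting square integrability. So both limits are zero, and $g_i$ integrates to zero over the chord.
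\end{proof}

\section{The spectral gap of coordinate Hit-and-Run}\label{sec:gap}

The following bound holds for every body and every system of weights.

\begin{lemma}\label{lem:gap}
Given a system of weights, let
\[
D(x):=\diag\Big(\frac{\nu_i(x)}{\sqrt{q_i(x)}}\Big)_{i\in[n]},\qquad
\kappa:=\sup_{x\in K}\|D(x)\,\Sigma\,D(x)\|_{\op}.
\]
The spectral gap of the associated walk satisfies $1/\gamma\le16n+C\Lambda_nn^2\kappa$.
\end{lemma}

\begin{proof}
Let $f\in L_0^2$, and take $g_i$, $a$ and $v$ from Theorem~\ref{thm:decomp}. The function $T_if$ does not depend on $x_i$, so it is orthogonal to $g_i$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mix},
\begin{equation}\label{eq:duality}
\|f\|^4=\Big(\sum_i\langle f-T_if,g_i\rangle\Big)^2\le\mathcal E(f)\cdot\E\sum_i\frac{g_i^2}{q_i}.
\end{equation}
The matrix $DSD$ is the diagonal part of $D\Sigma D$, so its operator norm is at most $\kappa$. Hence $\|DA^{1/2}\|_{\op}^2=\|DAD\|_{\op}\le2\kappa$. Using $q_i\ge1/(2n)$, we get
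\[
\sum_i\frac{g_i^2}{q_i}\le4n|a|^2+2(n+1)^2|DA^{1/2}v|^2\le4n|a|^2+4(n+1)^2\kappa\,|v|^2 .
\]
The right side has expectation at most $(16n+C\Lambda_nn^2\kappa)\|f\|^2$. Substituting this in \eqref{eq:duality} proves the lemma.
\end{proof}

For deterministic scans we use a summation by parts that is familiar from the theory of alternating projections~\cite{XZ02}.

\begin{lemma}\label{lem:block}
Suppose that $B_\infty\subseteq K$ and that every index occurs among $i_1,\dots,i_L$. Then, for all $f\in L_0^2$,
\[
\|P_{i_L}\cdots P_{i_1}f\|^2\le\Big(1-\frac1{LQ}\Big)\|f\|^2,
\qquad\text{where }Q:=8n+C\Lambda_nn^2\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $f_0:=f$ and $f_t:=P_{i_t}f_{t-1}$. Since each $P_i$ is an orthogonal projection,
\[
\sum_{t=1}^L\|f_{t-1}-f_t\|^2=\|f\|^2-\|f_L\|^2 .
\]
Take $g_i$, $a$ and $v$ from Theorem~\ref{thm:decomp}, and let $\tau_i$ be the first $t$ with $i_t=i$. Then $\langle f_{\tau_i},g_i\rangle=0$, so
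\[
\|f\|^2=\sum_i\langle f-f_{\tau_i},g_i\rangle=\sum_{t=1}^L\langle f_{t-1}-f_t,G_t\rangle,
\qquad G_t:=\sum_{i:\,\tau_i\ge t}g_i .
\]
We have $|(A^{1/2}v)_i|\le\sqrt{A_{ii}}\,|v|\le\sqrt2\,\sigma|v|$, and $\|\nu\|_1\le1$ by \eqref{eq:dual}. Hence
\[
|G_t|\le\sqrt n\,|a|+\sqrt2\,(n+1)\,\sigma|v|,
\]
which gives $\|G_t\|^2\le Q\|f\|^2$. The Cauchy--Schwarz inequality now yields
\[
\|f\|^4\le\big(\|f\|^2-\|f_L\|^2\big)\,LQ\,\|f\|^2 .\qedhere
\]
\end{proof}

\section{Mixing time of coordinate Hit-and-Run}\label{sec:final}

\subsection{Upper bounds}

Parts (i) and (iii) of the next theorem are the spectral forms of Theorems~\ref{thm:random} and~\ref{thm:guided}. The other two parts are by-products. Up to the factor $\Lambda_n$, part (ii) gives the CHR bound of~\cite{KV26} with $B_2$ replaced by the smaller body $B_1$, and part (iv) attains their Hit-and-Run bound with single-coordinate moves.

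\begin{theorem}\label{thm:gaps}
Let $K\subset\R^n$ be a convex body.
\begin{enumerate}
\item[(i)] If $B_2\subseteq K$, then CHR has $1/\gamma\le C\Lambda_nn^3\sigma^2$.
\item[(ii)] If $B_1\subseteq K$, then CHR has $1/\gamma\le C\Lambda_nn^3\|\Sigma\|_{\op}$.
\item[(iii)] If $B_\infty\subseteq K$, then the guided walk has $1/\gamma\le16n+C\Lambda_nn^2\sigma^2$.
\item[(iv)] If $B_2\subseteq K$, then the walk with weights $q_i=\frac12(\frac1n+\nu_i^2)$ has $1/\gamma\le16n+C\Lambda_nn^2\|\Sigma\|_{\op}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound $\kappa$ in Lemma~\ref{lem:gap} by means of \eqref{eq:dual}. In case (i),
\[
\|D\Sigma D\|_{\op}\le\tr(D\Sigma D)=n\sum_i\nu_i^2\,\Sigma_{ii}\le n\sigma^2 .
\]
In case (ii), $\|D\|_{\op}^2\le n$, so $\kappa\le n\|\Sigma\|_{\op}$. In both cases $\pm e_1\in K$, so Fact~\ref{fact:diam} gives $\|\Sigma\|_{\op}\ge\sigma^2\ge(n+1)^{-2}$. The term $16n$ can therefore be absorbed into the other term.

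In case (iii), $q_i\ge|\nu_i|/2$, so
\[
\|D\Sigma D\|_{\op}\le\tr(D\Sigma D)\le2\sum_i|\nu_i|\,\Sigma_{ii}\le2\sigma^2 .
\]
In case (iv), the $q_i$ form a system of weights because $|\nu|\le1$. Here $\|D\|_{\op}^2\le2$, so $\kappa\le2\|\Sigma\|_{\op}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:random}, \ref{thm:guided} and~\ref{thm:det}]
By Lemma~\ref{lem:mix}, a weighted walk is within $\eps$ of $\pi$ once $k\ge\gamma^{-1}\ln(M/\eps)$. Theorems~\ref{thm:random} and~\ref{thm:guided} thus follow from parts (i) and (iii) of Theorem~\ref{thm:gaps}.

For a deterministic scan, the functions $f_t:=d\mu_t/d\pi-1$ satisfy $f_t=P_{i_t}f_{t-1}$ and $\|f_0\|^2\le M$. Applying Lemma~\ref{lem:block} to each complete block gives
\[
d_{TV}(\mu_k,\pi)\le\frac12\sqrt M\,\exp\Big(-\frac{\lfloor k/L\rfloor}{2LQ}\Big).
\]
Since $Q\le C\Lambda_nn^2R^2$, Theorem~\ref{thm:det} follows.
\end{proof}

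\subsection{Lower bounds}

In each example we exhibit a linear function that moves slowly, and then use the following standard argument.

\begin{lemma}\label{lem:slow}
Let $K=-K$, and let $X_0,X_1,\dots$ be a $\pi$-reversible Markov chain with $X_0\sim\pi$. Suppose that a linear function $F$ and numbers $r,\delta>0$ satisfy
\[
\pi(F\ge r)\ge1/8,\qquad\E\big(F(X_1)-F(X_0)\big)^2\le\delta .
\]
Then the chain needs $r^2/(32\delta)$ steps.
\end{lemma}

\begin{proof}
Let $P$ be the transition operator. Since $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, the spectral theorem gives
\[
\E\big(F(X_k)-F(X_0)\big)^2=2\langle F-P^kF,F\rangle\le k\delta .
\]
Let $\mu_0$ be $\pi$ conditioned on $F\ge r$. It is $8$-warm, and Markov's inequality gives $\mu_k(F\le0)\le8k\delta/r^2$. This is less than $1/4$ when $k<r^2/(32\delta)$, whereas $\pi(F\le0)=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
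Write points as $(x_1,x_2,y)$ with $y\in\R^{n-2}$, put $z:=x_1-x_2$, and let
\[
K:=\{|x_1|\le R-3,\ \ |z|+\|y\|_\infty\le3\}.
\]
This body satisfies \eqref{eq:sandwich}. The function $F:=x_1$ is uniform on $[-(R-3),R-3]$, so we may take $r=(R-3)/2\ge R/5$. The variable $|z|/3$ has density $(n-1)(1-t)^{n-2}$ on $[0,1]$, so $\E z^2\le18/n^2$.

A single-coordinate move either leaves $F$ unchanged, or changes $F$ and $z$ by the same amount. For any $\pi$-reversible chain of such moves, we may therefore take $\delta=72/n^2\ge4\E z^2$. CHR picks the first coordinate with probability $1/n$, and conditionally on this choice both ends of the step have law $\pi$. For CHR we may thus take $\delta=72/n^3$. Lemma~\ref{lem:slow} gives both claims.
\end{proof}

Part (b) uses a slanted cylinder, a type of example that appears in~\cite{LV23,Fer26}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Put $F(x):=\frac1n\sum_ix_i$ and $z:=x-F(x)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Let
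\[
K:=\{|F|\le R-2,\ \ \|z\|_p\le2\}.
\]
By Jensen's inequality $\|F(x)\mathbf 1\|_p\le\|x\|_p$, so $B_p\subseteq K\subseteq R\cdot B_\infty$. The function $F$ is uniform on $[-(R-2),R-2]$, and we take $r=(R-2)/2$.

By permutation symmetry, $\E|z_i|^p\le2^p/n$. Fact~\ref{fact:borell} then gives $\E z_i^2\le Cn^{-2/p}$. A step in direction $e_i$ changes $F$ by $1/(n-1)$ times the change in $z_i$. Hence Lemma~\ref{lem:slow} applies with $\delta=Cn^{-2-2/p}$.
\end{proof}

In part (c), a thin constraint on the sum of many coordinates makes consecutive updates nearly cancel. A similar mechanism slows down cyclic coordinate descent in the example of Sun and Ye~\cite{SY21}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $d:=\lfloor n/2\rfloor$. Write points as $(\xi,z,y,x)\in\R\times\R\times\R^{n-d-2}\times\R^d$, so that $x_1,\dots,x_d$ are the last coordinates. Put
\[
\theta_j:=\frac{2j-d-1}{d},\qquad\eta:=x-\xi\theta,\qquad s:=d\cdot z+\sum_{j=1}^dx_j,\qquad W:=d\,(3-\|y\|_\infty),
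\]
and let
\[
K:=\{|\xi|\le R-2,\ \ \|\eta\|_\infty\le2,\ \ |s|\le W\}.
\]
This is a symmetric polytope. Since $|\theta_j|\le1$, it contains $B_\infty$, and $|x_j|\le R$ on it. Also $\|y\|_\infty\le3$ on $K$, and $\sum_j\theta_j=0$ gives $|z|\le5$. So \eqref{eq:sandwich} holds.

The map $(\xi,z,y,x)\mapsto(\xi,s,y,\eta)$ is linear and invertible. Hence, under $\pi$, the variables $\xi,\eta_1,\dots,\eta_d$ and the pair $(s,y)$ are independent, and $\xi$ and the $\eta_j$ are uniform on their ranges. Given $y$, the variable $s$ is uniform on $[-W,W]$. Moreover, $W/(3d)$ has the $\mathrm{Beta}(2,n-d-2)$ distribution, so
\begin{equation}\label{eq:W}
\E W^l\le3^l\,(l+1)!\qquad\text{for all integers }l\ge1 .
\end{equation}

Let $F:=\sum_jjx_j$. Then $F=\frac{d^2-1}{6}\,\xi+\sum_jj\eta_j$. With probability $1/8$, we have both $\xi\ge(R-2)/2$ and $\sum_jj\eta_j\ge0$. We may thus take $r=d^2(R-2)/16$.

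One round trip of the scan has the self-adjoint transition operator $P_1\cdots P_nP_n\cdots P_1$. Start it from $\pi$. The function $F$ changes only during the consecutive updates of $x_1,\dots,x_d,x_d,\dots,x_1$. Let the successive values of $s$ during these updates be
\[
s_0,\,s_1,\dots,\,s_d=s'_d,\ s'_{d-1},\dots,\,s'_0 .
\]
An update of $x_j$ changes $F$ by $j$ times the change in $s$. The total change in $F$ is therefore
\begin{equation}\label{eq:telescope}
\sum_{j=1}^dj\,(s_j-s_{j-1})+\sum_{j=1}^dj\,(s'_{j-1}-s'_j)=\sum_{j=0}^{d-1}s'_j-\sum_{j=0}^{d-1}s_j .
\end{equation}

We claim that both sums on the right have second moment at most $Cd$. The walk has law $\pi$ just before the first update of $x_1$. Condition on $y$ at that moment. When $x_j$ is about to be updated in the forward pass, $\eta_j$ is uniform on $[-2,2]$ and independent of $s_0,\dots,s_{j-1}$. The new value $s_j$ is uniform on $[-W,W]\cap[\zeta-2,\zeta+2]$, where $\zeta=s_{j-1}-\eta_j$.

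Thus $(s_j)$ is a stationary Markov chain on $[-W,W]$. It is the first marginal of the two-block Gibbs sampler for the uniform law on $\{(s,\zeta):|s|\le W,\ |s-\zeta|\le2\}$, so its transition operator is self-adjoint and positive semidefinite. Its transition density from $t$ to $t'$ is at least $(4-|t-t'|)/(8W)$, which is at least $1/(4W)$ when $|t-t'|\le2$. Its Dirichlet form at a function $h$ is therefore at least $J/(16W^2)$, where
\[
J:=\iint_{[-W,W]^2,\ |t-t'|\le2}\big(h(t)-h(t')\big)^2\,dt\,dt' .
\]
Now cut an arbitrary segment from $t$ to $t'$ in $[-W,W]$ into $N:=\lceil W\rceil$ equal pieces. Each has length at most $2$, and the map from $(t,t')$ to the endpoints of any one piece has Jacobian $1/N$. By the Cauchy--Schwarz inequality,
\[
\Var h=\frac1{8W^2}\iint_{[-W,W]^2}\big(h(t)-h(t')\big)^2\,dt\,dt'\le\frac{N^3J}{8W^2}.
\]
So the chain $(s_j)$ has spectral gap at least $1/(2N^3)$. As the $s_j$ have conditional mean zero,
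\[
\E\Big[\Big(\sum_{j=0}^{d-1}s_j\Big)^2\,\Big|\,y\Big]
\le W^2\sum_{i,j=0}^{d-1}\Big(1-\frac1{2N^3}\Big)^{|i-j|}\le4d\,W^2(W+1)^3 .
\]
By \eqref{eq:W}, the expectation of the right side is at most $Cd$. The backward pass also starts from $\pi$, so the same argument applies to the $s'_j$. This proves the claim.

By \eqref{eq:telescope}, Lemma~\ref{lem:slow} applies to the round-trip chain with $\delta=Cd$. That chain therefore needs $cd^3R^2$ steps. Each round trip consists of $2n$ steps of the scan, and the distance to $\pi$ never increases along the scan. After decreasing $c$, we conclude that the scan needs $cn^4R^2$ steps.
\end{proof}

\appendix

\section{Some standard facts}

The proofs above rely on the following classical results.

\begin{fact}[{Diameter bound, \cite[Theorem 4.1]{KLS95}}]\label{fact:diam}
If the uniform distribution on a convex body in $\R^n$ has mean $b$ and covariance $\Sigma$, then every point $x$ of the body satisfies
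\[
(x-b)^T\Sigma^{-1}(x-b)\le n(n+2)<(n+1)^2 .
\]
\end{fact}

\begin{fact}[Comparison of moments, \cite{Bor74}]\label{fact:borell}
If $\rho$ is a log-concave probability measure on $\R^n$ and $F$ is an affine function, then $(\E_\rho F^4)^{1/4}\le C\,\E_\rho|F|$.
\end{fact}

\begin{fact}[{Neumann problem, see \cite[Chapter 5]{Tay11}}]\label{fact:neumann}
Let $\Omega$ be a bounded connected open set with smooth boundary. Let $w>0$ and $f$ be smooth on $\overline\Omega$, with $\int_\Omega f=0$. Then there is a function $\Psi\in C^\infty(\overline\Omega)$ with $\dv(w\nabla\Psi)=f$ whose normal derivative vanishes on $\partial\Omega$.
\end{fact}

\begin{fact}[{Weighted Reilly formula, see \cite[Theorem 1.1]{KM17}}]\label{fact:reilly}
Let $\Omega$ be a bounded open convex set with smooth boundary. Let $V$ and $\Psi$ be smooth on $\overline\Omega$, and suppose that the normal derivative of $\Psi$ vanishes on $\partial\Omega$. Then
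\[
\int_\Omega(\Delta\Psi-\nabla V\cdot\nabla\Psi)^2e^{-V}
\ \ge\ \int_\Omega\Big(|\nabla^2\Psi|^2+\nabla\Psi^T\,\nabla^2V\,\nabla\Psi\Big)e^{-V}.
\]
The difference of the two sides is $\int_{\partial\Omega}\mathrm{II}(\nabla\Psi,\nabla\Psi)\,e^{-V}$, where the second fundamental form $\mathrm{II}$ is nonnegative by convexity.
\end{fact}

\end{document}
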